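# The Weakest Inward Pointing Condition on Velocities and Tangent Cones, and Undecidability of Linear Distance Estimates under Pure State Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— We introduce an inward pointing condition for nonsmooth state constraints. It requires that a certain autonomous differential inclusion in the cone of inward normals have only the zero solution starting from the origin. For dynamics that are measurable in time, Lipschitz in the state and locally bounded near the boundary, it implies a Neighboring Feasible Trajectories (NFT) theorem with a linear $W^{1,1}$ estimate. We then prove a converse. Fix a compact velocity set and a Clarke tangent cone satisfying the classical inward pointing condition. The new condition is equivalent to the local validity of the linear estimate for all continuous, state-Lipschitz control systems and all constraints having these data at the initial point. In the same sense it is equivalent to Lipschitz continuity of the value function, and to normality of the maximum principle. Finally, we show that validity of the linear estimate is undecidable, already for a finite constant velocity set and a convex polyhedral cone in $\mathbb R^{12}$. Hence no first-order formula in the velocities and the constraint characterizes it.**

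## I. INTRODUCTION

Let $U$ be a compact subset of a Euclidean space, $f:[0,1]\times\mathbb R^n\times U\to\mathbb R^n$, and let $K\subset\mathbb R^n$ be closed. For $x_0\in K$ and a locally Lipschitz $g$, the Mayer problem consists in minimizing $g(x(1))$ subject to

$$x'(t)=f(t,x(t),u(t)),\quad u(t)\in U,\quad x(0)=x_0,\quad x(t)\in K\ \ \forall\,t. \tag{I.1}$$

Trajectories with values in $K$ are called *feasible*. We write $V(t,y)$ for the infimum of the cost over feasible trajectories issued from $y$ at time $t$, with $\inf\emptyset=+\infty$.

A feasible pair $(\bar x,\bar u)$ satisfies the *normal maximum principle* if there are an absolutely continuous $p$, a positive Radon measure $\mu$ on $[0,1]$ and a Borel selection $\nu(t)\in N_K(\bar x(t))$, $|\nu|\le1$, such that $P(t):=p(t)+\int_{[0,t]}\nu\,d\mu$ verifies

$$\begin{cases}-p'(t)\in\partial^C_x\langle P(t),f(t,\bar x(t),\bar u(t))\rangle&\text{a.e.},\\ \langle P(t),\bar x'(t)\rangle=\max_{u\in U}\langle P(t),f(t,\bar x(t),u)\rangle&\text{a.e.},\\ -P(1)\in\partial^Cg(\bar x(1)).\end{cases}\tag{I.2}$$

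Here and below $C_K$, $N_K$ and $\partial^C$ are Clarke's tangent cone, normal cone and generalized gradient, and $d_K$ is the distance to $K$.

Normality, Lipschitz continuity of $V$ and the optimal synthesis all follow from a *linear NFT estimate*: for every trajectory $\hat x$ starting in $K$ there is a feasible trajectory $x$ with the same initial state such that

$$\|x-\hat x\|_{W^{1,1}}\le L\max_t d_K(\hat x(t)).\tag{I.3}$$

When $\partial K$ is smooth, (I.3) is obtained from the classical inward pointing condition

$$\operatorname{co}f(t,x,U)\cap\operatorname{Int}C_K(x)\ne\emptyset\qquad\forall\,x\in\partial K,\tag{I.4}$$

see [20], [18], [2]. At a corner (I.4) is not enough, as Bettiol, Bressan and Vinter showed in [2]. For convex constraints and autonomous dynamics it yields an estimate with a logarithmic loss [3], [6]. For general closed sets it yields a linear $L^\infty$ estimate if $f$ is regular enough in time [12], [5], but not if $f$ is only continuous in time [5].

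Two remedies are known. Linear estimates for convex constraints were derived from strict convexity of the velocity sets in [3], [4]. For general closed sets, Frankowska and Mazzola [9] required in addition that each velocity $v\notin\operatorname{Int}C_K(x)$ admit another velocity $\bar v$ with

$$\bar v-v\in\operatorname{Int}C_K(x).\tag{I.5}$$

From this they obtained (I.3), normality for $W^{1,1}$ local minimizers and the optimal synthesis. Variants of (I.5) appear in [10], [11], [8]. An example in [9] shows that (I.5) is not necessary for normality. This leaves open which condition on the velocity set and the tangent cone is the right one.

We determine that condition. In Section II we state it and prove the corresponding NFT theorem, which covers both mechanisms above. Section III gives the consequences for problem (I.1), including the example just mentioned. In Section IV we prove that no weaker condition on the pair $(f(t,x,U),C_K(x))$ can be added to (I.4) so as to guarantee a linear estimate, a Lipschitz value function or normality.

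Unlike (I.4) and (I.5), our condition is dynamic. Section V shows that this cannot be avoided: no algorithm decides whether (I.3) holds, even for polyhedral data satisfying (I.4).

## II. NFT THEOREM

Let $B$ be the closed unit ball. We say that $v\in G$ is a *maximizer for $q$ on $G$* if $\langle q,v\rangle=\max_{u\in G}\langle q,u\rangle$.

We use two facts from [19], [7]. Let $S$ be closed, $x_0\in\partial S$ and $w\in\operatorname{Int}C_S(x_0)$. First, $y+sv\in S$ for all $y\in S$ near $x_0$, $v$ near $w$ and small $s\ge0$. Second, near $x_0$ the set $S$ coincides with $\{h\ge0\}$ for a Lipschitz function $h$ such that

$$\partial^Ch(x_0)\subset\{a\in-N_S(x_0)\mid\langle a,w\rangle=1\}.\tag{II.1}$$

Write $K=K_1\cap\dots\cap K_m$ with $K_i$ closed. The choice $m=1$ is always allowed. We study solutions of $x'\in F(t,x)$, called $F$-trajectories, where $F$ has closed nonempty values and

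$$\begin{cases}F(\cdot,x)\text{ is measurable for all }x;\\ F(t,x)\subset\gamma(t)(1+|x|)B\text{ for some }\gamma\in L^1;\\ \forall R>0\ \exists\lambda_R\in L^1:\ F(t,\cdot)\text{ is }\lambda_R(t)\text{-Lipschitz on }RB;\\ F\text{ is bounded near each point of }[0,1]\times\partial K.\end{cases}\tag{II.2}$$

Fix $(t,x)\in[0,1]\times\partial K$. Let $\mathcal F(t,x)$ be the compact family of all Hausdorff limits of sets $F(t_k,x_k)$ with $(t_k,x_k)\to(t,x)$. It reduces to $\{F(t,x)\}$ when $F$ is continuous. The set of inward normals is

$$\mathcal N(x)=-\bigcup_{i=1}^mN_{K_i}(x).$$

We call $a\in\mathcal N(x)$ *accessible from* $q\in\mathbb R^n$ if $\langle a,v\rangle\le0$ for some maximizer $v$ for $q$ on some $G\in\mathcal F(t,x)$. Let $A(q)$ be the convex cone generated by the normals accessible from $q$.

**Condition (IP) at $(t,x)$:** $\bigcap_i\operatorname{Int}C_{K_i}(x)\neq\emptyset$, and $q\equiv0$ is the only absolutely continuous solution on $[0,1]$ of

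$$q'(s)\in A(q(s)),\qquad q(0)=0.\tag{II.3}$$

Inclusion (II.3) models the adjoint variable in reversed time. That variable picks up a normal only when the optimal velocity carries the state to the corresponding part of the boundary.

Choose $w\in\bigcap_i\operatorname{Int}C_{K_i}(x)$, scaled so that $\langle a,w\rangle\ge|a|$ on $\operatorname{co}\mathcal N(x)$, and put

$$A^1(q)=\{a\in A(q)\mid\langle a,w\rangle=1\}.$$

This map has closed graph and convex, possibly empty, values in $B$. Moreover $A^1(Rq)=A^1(q)$ for $R>0$.

**Remark:** Solutions of (II.3) stay in $\operatorname{co}\mathcal N(x)$. This makes (IP) easy to test in the following cases.

1. Let $m=1$ and $\operatorname{Int}C_K(x)\ne\emptyset$. Suppose, as in [9], that $F$ is upper semicontinuous at $(t,x)$ and that (I.5) holds with $\bar v\in\operatorname{Liminf}_{(s,y)\to(t,x)}F(s,y)$. Every $G\in\mathcal F(t,x)$ lies between this lower limit and $F(t,x)$. Hence all maximizers for a nonzero $q\in\mathcal N(x)$ belong to $\operatorname{Int}C_K(x)$. So $A(q)=\{0\}$ for such $q$, and (IP) holds. The same conclusion holds if $\partial K$ is $C^1$ near $x$ and every $G\in\mathcal F(t,x)$ meets $\operatorname{Int}C_K(x)$.

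2. Let $m=1$, let $F$ be continuous, and let $\operatorname{co}F(t,x)$ meet $\operatorname{Int}C_K(x)$. Suppose that for each nonzero $q\in\mathcal N(x)$ either the maximizer is unique or all maximizers lie in $\operatorname{Int}C_K(x)$. Then the support function of $F(t,x)$ is nonincreasing along solutions of (II.3). Since it is positive on $\mathcal N(x)\setminus\{0\}$, (IP) holds. This covers strictly convex velocity sets, with no convexity of $K$.

3. In the counterexample of [2], $F=\operatorname{co}\{(\pm2,1),0\}$ and $K=\{x_2\ge|x_1|\}$. Both normals $(\pm1,1)$ are accessible from $(0,1)$, so $q(s)=(0,s)$ solves (II.3).

*Theorem 2.1:* (NFT) Assume (II.2) and that (IP) holds on $[0,1]\times\partial K$. Then for every $r_0>0$ there is $L>0$ with the following property. Given $\sigma\in[0,1)$, $\varepsilon_0>0$ and an $F$-trajectory $\hat x$ on $[\sigma,1]$ with $\hat x(\sigma)\in K\cap r_0B$, there is an $F$-trajectory $x$ such that $x(\sigma)=\hat x(\sigma)$, $x(t)\in\operatorname{Int}K$ for $t>\sigma$, and

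$$\|x-\hat x\|_{W^{1,1}}\le L\big(\max_td_K(\hat x(t))+\varepsilon_0\big).\tag{II.4}$$

The main work is the local version.

*Lemma 2.2:* Assume (II.2), and (IP) at a single point $(t_0,x_0)\in[0,1]\times\partial K$. There are $\eta,L>0$ such that the conclusion of Theorem 2.1 holds on every interval $[\sigma,\tau]\subset[0,1]\cap[t_0-\eta,t_0+\eta]$, for every $F$-trajectory with $\hat x(\sigma)\in K\cap(x_0+\eta B)$.

The proof uses Ekeland's principle to obtain an error bound, an idea going back to Ioffe [15]. It also uses the following special case of the Vinter–Zheng necessary conditions [22, Theorem 10.3.1].

**(NC)** Let $\Phi(t,\xi)$ have closed nonempty values, be measurable in $t$ and be $k(t)$-Lipschitz in $\xi$ near an arc $\bar\xi$, with $k\in L^1$. Let $S$ be an affine subspace and $\phi_1,\dots,\phi_m\in C^1$. Suppose that $\bar\xi$ locally minimizes $\langle c,\xi(\tau)\rangle$ subject to $\xi'\in\Phi(t,\xi)$, $\xi(\sigma)\in S$ and $\phi_i(t,\xi(t))\le0$. Then there are $\lambda\geq0$, an absolutely continuous $p$ and a measure $\mu\ge0$, not all zero, and a Borel function

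$$\nu(t)\in\operatorname{co}\{\nabla_\xi\phi_i(t,\bar\xi(t))\mid\phi_i(t,\bar\xi(t))=0\}\quad\mu\text{-a.e.}$$

with the following properties, where $P(t)=p(t)+\int_{[\sigma,t]}\nu\,d\mu$:

- $p(\sigma)$ is normal to $S$ and $P(\tau)=-\lambda c$;
- for a.e. $t$, $\bar\xi'(t)$ is a maximizer for $P(t)$ on $\Phi(t,\bar\xi(t))$;
- $|p'|\le k|P|$ a.e., and the components of $p$ that correspond to variables absent from $\Phi$ are constant.

The last item is a consequence of the Euler–Lagrange inclusion.

*Proof of Lemma 2.2:* Below, $o(1)$ refers to $\eta\to0$ and is uniform in all other choices. All trajectories considered stay in $x_0+o(1)B$, where $F$ is bounded for $t$ near $t_0$. Discard those $K_i$ for which $x_0$ is an interior point. Represent the others near $x_0$ as $\{h_i\ge0\}$ according to (II.1), with the vector $w$ fixed above, and put $D_i=\partial^Ch_i(x_0)$.

*Step 1: reduction.* For $0<\kappa\le\eta$ and a trajectory $y$ on $[\sigma,\tau]$ let

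$$E(y)=\max_{i,t}\big(\kappa(t-\sigma)-h_i(y(t))\big)^+.$$

We claim that if $\eta$ is small, then for every $\hat x$ as in the lemma with $E(\hat x)=\varepsilon>0$ there is a trajectory $x$ satisfying

$$x(\sigma)=\hat x(\sigma),\qquad E(x)\le\varepsilon/2,\qquad\|x'-\hat x'\|_{L^1}\le2\varepsilon/\eta.\tag{II.5}$$

This implies the lemma. Indeed, the trajectories issued from $\hat x(\sigma)$ form a complete space for the metric $\|x'-y'\|_{L^1}$. Iterating (II.5) gives a trajectory $x$ with $E(x)=0$ and $\|x'-\hat x'\|_{L^1}\le4E(\hat x)/\eta$. It lies in $\operatorname{Int}K$ for $t>\sigma$. Since $E(\hat x)\le\kappa+\text{const}\cdot\max_td_K(\hat x(t))$, the choice $\kappa=\min(\eta,\varepsilon_0)$ gives (II.4).

*Step 2: a penalized problem.* Let $\tilde h_i$ be a mollification of $h_i$, of radius at most $\eta$, with $|\tilde h_i-h_i|\le\varepsilon/8$. Since $\partial^Ch_i$ is upper semicontinuous and $D_i$ is convex, $\nabla\tilde h_i\in D_i+o(1)B$ along our trajectories. Define $J$ like $E$, with $\tilde h_i$ in place of $h_i$.

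Ekeland's principle provides a trajectory $x$ issued from $\hat x(\sigma)$ that minimizes $y\mapsto J(y)+\eta\|y'-x'\|_{L^1}$ and satisfies

$$J(x)+\eta\|x'-\hat x'\|_{L^1}\le J(\hat x)\le9\varepsilon/8.$$

If $J(x)\le\varepsilon/8$, then (II.5) holds. We suppose that $J(x)>\varepsilon/8$ occurs for arbitrarily small $\eta$, and contradict (IP).

Let $I(t)$ be the set of indices $i$ such that $(i,t)$ attains the maximum in $J(x)$, and put $a_i(t)=\nabla\tilde h_i(x(t))$. We have $I(\sigma)=\emptyset$, because $x(\sigma)\in K$. Apply (NC) with $\xi=(y,r,\zeta)$, the cost $\zeta(\tau)+\eta r(\tau)$, and

$$\Phi=\{(v,|v-x'(t)|,0)\mid v\in F(t,y)\},\qquad\phi_i=\kappa(t-\sigma)-\tilde h_i(y)-\zeta,$$

$$S=\{\hat x(\sigma)\}\times\{0\}\times\mathbb R,\qquad\bar\xi=(x,0,J(x)).$$

The last two components give $p_r\equiv-\lambda\eta$, $p_\zeta\equiv0$ and $\mu([\sigma,\tau])=\lambda$. If $\lambda=0$, then $\mu=0$, and $p=0$ by Gronwall's inequality. So we may take $\lambda=1$, and $\mu$ is a probability measure on $(\sigma,\tau]$. Set

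$$a(t)=-\nu_y(t)\in\operatorname{co}\{a_i(t)\mid i\in I(t)\},\qquad Q(t)=\int_{[t,\tau]}a\,d\mu.$$

Off the atoms of $\mu$ we have $P_y(t)=Q(t)+p_y(t)-p_y(\tau)$. Gronwall's inequality gives $\|p_y-p_y(\tau)\|_\infty=o(1)$. The maximum condition therefore yields a number $\delta=o(1)$, $\delta\ge\eta$, such that for a.e. $t$

$$\langle Q(t),v-x'(t)\rangle\le\delta\qquad\forall\,v\in F(t,x(t)).\tag{II.6}$$

*Step 3: velocities before a contact.* Let $I(t)\neq\emptyset$ and $b=\sum_{i\in I(t)}\alpha_ia_i(t)$, where $\alpha_i\ge0$ and $\sum\alpha_i\le1$. The function

$$r\mapsto\sum_{i\in I(t)}\alpha_i\big(\kappa(r-\sigma)-\tilde h_i(x(r))\big)$$

is maximal at $t>\sigma$. So its derivative is nonnegative on a set of positive measure in every left neighborhood of $t$. Since $Q$ is left continuous, (II.6) provides $t'<t$ such that $v^*=x'(t')$ belongs to $G^*=F(t',x(t'))$ and

$$\langle b,v^*\rangle\le2\delta,\qquad\langle Q(t),v-v^*\rangle\le2\delta\quad\forall\,v\in G^*.\tag{II.7}$$

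Call a vector $a\in\bigcup_iD_i+o(1)B$ *nearly accessible from* $z$ if there are $t'\in[\sigma,\tau]$ and $v\in F(t',x(t'))$ with

$$\langle a,v\rangle\le o(1),\qquad\langle z,v\rangle\ge\max_{u\in F(t',x(t'))}\langle z,u\rangle-o(1).$$

By (II.7), each $a_i(t)$ with $i\in I(t)$ is nearly accessible from every point within $O(\sqrt\delta)$ of $Q(t)$.

*Step 4: an approximate solution of (II.3).* For $s\in(0,1]$ put

$$t(s)=\max\{t\mid\mu([t,\tau])\ge s\},\qquad z(s)=\int_0^sa(t(r))\,dr.$$

The map $t(\cdot)$ carries Lebesgue measure to $\mu$, and $z(\mu([t,\tau]))=Q(t)$. Hence $|z(s)-Q(t(s))|=O(\mu(\{t(s)\}))$. By Step 3, for a.e. $s$ the vector $z'(s)$ is a convex combination of vectors nearly accessible from $z(s)$, except on the finitely many intervals that correspond to atoms of mass greater than $\sqrt\delta$.

Let $[s^-,s^+]$ be such an interval and $t$ its atom. We replace $z$ on it by a polygonal line with the same endpoints. Suppose this line is built up to $s$, and that

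$$b:=Q(t)-z(s)=\sum_{i\in I(t)}\alpha_ia_i(t),\qquad\alpha_i\ge0,\qquad\sum\alpha_i=s^+-s.$$

This is true at $s=s^-$. If $s^+-s\le\sqrt\delta$, go straight to $Q(t)$; Step 3 applies to this last segment.

Otherwise take $G^*$ and $v^*$ from (II.7), and let $v$ be a maximizer for $z(s)$ on $G^*$. Then

$$\langle b,v\rangle=\langle b,v^*\rangle+\langle Q(t),v-v^*\rangle-\langle z(s),v-v^*\rangle\le4\delta.$$

Thus $\langle a_i(t),v\rangle\le4\sqrt\delta$ for some $i$ with $\alpha_i>0$. Move with velocity $a_i(t)$ for the time $\min(\alpha_i,\sqrt\delta)$. During this move $a_i(t)$ is nearly accessible from the current point. Each move either exhausts an index or has length $\sqrt\delta$, so the construction terminates.

*Step 5: passage to the limit.* The modified paths $z_\eta$ are equi-Lipschitz. Along a sequence $\eta\to0$ they converge uniformly to some $q$ with $q(0)=0$, and their derivatives converge weakly in $L^2$. Every cluster point of vectors nearly accessible from $z_\eta(s)$ lies in $\bigcup_iD_i$ and is accessible from $q(s)$. Hence for a.e. $s$ the set $A^1(q(s))$ is nonempty, and the distance from $z_\eta'(s)$ to it tends to zero. Mazur's lemma gives $q'\in A^1(q)$ a.e. Then $\langle q(1),w\rangle=1$, contrary to (IP). □

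*Proof of Theorem 2.1:* All trajectories issued from $r_0B$ stay in some ball $RB$. At interior points of $K$ the conclusion of Lemma 2.2 holds with $x=\hat x$. By compactness, it holds with one constant on all intervals of length at most some $\eta>0$, for all initial states in $K\cap RB$.

Divide $[\sigma,1]$ into at most $1+1/\eta$ such intervals and put $x^0=\hat x$. Obtain $x^{j}$ from $x^{j-1}$ by keeping it up to the $j$-th interval, applying the lemma on that interval, and continuing by Filippov's existence theorem [22]. For a uniform constant $L'$,

$$\|x^{j}-x^{j-1}\|_{W^{1,1}}\le L'\big(\max_td_K(\hat x(t))+\|x^{j-1}-\hat x\|_\infty+\varepsilon_0\big).$$

Induction on $j$ gives (II.4). □

## III. NORMAL MAXIMUM PRINCIPLE AND OPTIMAL SYNTHESIS

**Hypothesis (H):** $U$ is compact, $f$ is continuous, $|f(t,x,u)|\le c(1+|x|)$, and $f$ is locally Lipschitz in $x$, uniformly in $(t,u)$.

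Under (H) the map $F(t,x)=f(t,x,U)$ is continuous, satisfies (II.2), and has the same trajectories as the control system.

*Theorem 3.1:* Assume (H), that (IP) holds on $[0,1]\times\partial K$, and that $g$ is locally Lipschitz. Then:

i) $V$ is locally Lipschitz on $[0,1]\times K$;

ii) every $W^{1,1}$ local minimizer satisfies the normal maximum principle;

iii) a feasible trajectory $x$ is optimal if and only if, for a.e. $t$,

$$\liminf_{h\to0+,\ v\to x'(t)}\frac{V(t+h,x(t)+hv)-V(t,x(t))}{h}\le0.$$

*Proof:* Given Theorem 2.1, the arguments are those of [18] and [9]. We recall them because they are needed again in Section IV. Note that (II.4) implies (I.3), with $2L$ in place of $L$.

i) Use the control of a feasible trajectory from $(t,y_1)$ at another initial state $y_2\in K$. The new trajectory violates the constraint by $O(|y_1-y_2|)$. Correcting it shows that $V(t,\cdot)$ is locally Lipschitz, uniformly in $t$. Lipschitz continuity in $t$ follows from dynamic programming and the bound on $f$. Only the $L^\infty$ form of (I.3) is used here.

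ii) By (I.3), there is $L'$ such that $g(\bar x(1))\le g(x(1))+L'\max_td_K(x(t))$ for all trajectories $x$ from $x_0$ that are close to $\bar x$ in $W^{1,1}$. So $(\bar x,0)$ locally minimizes $g(x(1))+L'\zeta$ subject to $\zeta'=0$ and $d_K(x(t))\le\zeta$.

The maximum principle [22, Theorem 9.3.1] gives nontrivial multipliers satisfying (I.2) with $\lambda\partial^Cg$ in place of $\partial^Cg$. They also satisfy $\nu(t)\in\partial^Cd_K(\bar x(t))\subset N_K(\bar x(t))\cap B$ and $\mu([0,1])=\lambda L'$. If $\lambda=0$, then $\mu=0$ and $p=0$. Hence $\lambda>0$.

iii) The function $t\mapsto V(t,x(t))$ is Lipschitz and nondecreasing, and it is constant exactly when $x$ is optimal. By i), its derivative equals the above lower limit a.e. □

**Example.** In the example of [9], $K=\mathbb R^2\setminus\{x_1<0<x_2\}$ and $F$ is the parallelogram with vertices $(1,\pm1)$, $(-1,-1)$, $(-1,-3)$. Condition (I.5) fails at the origin. We check that (IP) holds there.

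Write inward normals as $(a_1,-a_2)$ and put $q=(q_1,-q_2)$, with all $a_i,q_i\ge0$.

- If $0<q_2<q_1$, the only maximizer is $(1,-1)$, and $A(q)=\{0\}$.
- If $q_2=0<q_1$, accessible normals satisfy $a_1\le a_2$. Hence $q'=0$ a.e. on $\{q_2=0\}$.
- If $q_2\ge q_1$ and $q\ne0$, accessible normals satisfy $a_1\ge3a_2$.

Thus $q_1'\ge3q_2'$ a.e. along any solution of (II.3). The third case then never occurs, and $q\equiv0$. At the other boundary points Remark 1 applies. Theorems 2.1 and 3.1 therefore hold for this system, for every initial state and every locally Lipschitz cost.

## IV. NECESSITY OF THE INWARD POINTING CONDITION

In this section $m=1$. Let $G\subset\mathbb R^n$ be compact and let $C\neq\mathbb R^n$ be a closed convex cone. A *realization* of $(G,C)$ is a control system satisfying (H), together with a closed set $K$, such that

$$0\in\partial K,\qquad f(0,0,U)=G,\qquad C_K(0)=C.$$

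Condition (IP) at $(0,0)$ depends only on $(G,C)$. We consider problem (I.1) with $x_0=0$ and with the final time $1$ replaced by $T$.

*Theorem 4.1:* Assume that $\operatorname{co}G\cap\operatorname{Int}C\ne\emptyset$. Each of the following statements holds for every realization and all sufficiently small $T>0$ if and only if $(G,C)$ satisfies (IP).

a) There are $r,L>0$ such that (I.3) holds on all intervals $[\sigma,T]\subset[0,T]$, for all initial states in $K\cap rB$.

b) The same is true with the $L^\infty$ norm in (I.3).

c) For every locally Lipschitz $g$, the value function is finite and Lipschitz near $(0,0)$ in $[0,T]\times K$.

d) For every locally Lipschitz $g$, every $W^{1,1}$ local minimizer satisfies the normal maximum principle.

We first discretize a nonzero solution of (II.3). The next lemma is valid for any $m$, with $w$ as in Section II.

*Lemma 4.2:* The following are equivalent:

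i) (II.3) has a nonzero solution;

ii) $q'\in A^1(q)$ has a solution on $[1,\infty)$;

iii) $q'\in A^1(q)$ has a solution on $[0,\infty)$ with $q(0)=0$.

Suppose they hold and $\mathcal F(t,x)=\{G\}$. Then there are nonzero $a_k\in\mathcal N(x)\cap B$, vectors $\tilde q_k$, and maximizers $v_k$ for $\tilde q_k$ on $G$, $k\ge1$, such that $S_k=a_1+\dots+a_k$ satisfies

$$\langle a_k,v_k\rangle\le0,\qquad|S_k-\tilde q_k|\le2,\qquad\langle S_k,w\rangle\to\infty.\tag{IV.1}$$

*Proof:* A nonzero solution of (II.3), reparametrized by $\langle q,w\rangle$, solves $q'\in A^1(q)$ on some interval $[0,s_0]$. By Ascoli's theorem and Mazur's lemma, a subsequence of the rescaled solutions $Rq(\cdot/R)$, $R\to\infty$, converges to a solution as in iii). Likewise ii) implies iii), using $q(R\,\cdot)/R$. Clearly iii) implies i) and ii).

Take $q$ as in iii) and an integer $l\geq0$. The normals $a$ with $\langle a,w\rangle=1$ that are accessible from some $q(s)$, $s\in[l,l+1]$, form a compact set. Its convex hull contains $q(l+1)-q(l)$. Write this increment as a finite convex combination of such normals, and list the nonzero terms successively for $l=0,1,\dots$. These terms are the $a_k$, and the corresponding points $q(s)$ are the $\tilde q_k$. Both $S_k$ and $\tilde q_k$ lie within distance $1$ of $q(l)$. □

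*Proof of Theorem 4.1:* If (IP) holds, Lemma 2.2 gives a), and hence b). The proof of Theorem 3.1 shows that b) implies c) and that a) implies d).

Suppose that (IP) fails. It suffices to construct one realization for which c) and d) fail for arbitrarily small $T$.

Let $D=\{a\mid\langle a,c\rangle\ge0\ \forall c\in C\}$ be the cone of inward normals, and let $H$ be the support function of $G$. By assumption $H(q)\ge\rho|q|$ on $D$ for some $\rho>0$.

*Step 1: making the velocities tangent.* Take the sequences of Lemma 4.2. Both $\langle S_k,v_k\rangle$ and $\langle S_{k-1},v_k\rangle$ equal $H(S_k)+O(1)$, which tends to infinity. After a shift of the index, keeping the values of the sums, we may assume that they are positive for all $k\ge1$. Define

$$\pi_0=1,\qquad\pi_k=\pi_{k-1}\frac{\langle S_{k-1},v_k\rangle}{\langle S_k,v_k\rangle},\qquad q_k=\pi_kS_k.$$

Then $\pi_k\ge\pi_{k-1}$ and $\pi_k/\pi_{k-1}\to1$. The difference $q_k-q_{k-1}=\pi_ka_k+(\pi_k-\pi_{k-1})S_{k-1}$ is a positive multiple of a unit vector $b_k\in D$. By construction

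$$\langle b_k,v_k\rangle=0,\qquad c_k:=\langle q_k,v_k\rangle=\langle q_{k-1},v_k\rangle>0,$$

$$|q_k|\to\infty,\qquad|q_k-q_{k-1}|=o(|q_k|),\qquad c_k/H(q_k)\to1.\tag{IV.2}$$

In particular $c_k\to\infty$ and $c_{k+1}/c_k\to1$.

*Step 2: the control system.* Put $M=\max_{u\in G}|u|+|w|$, $\alpha=\rho/(8M)$ and $\epsilon_k=2^{-k}\alpha$. Let

$$t_0=1,\quad t_k=\epsilon_k^2t_{k-1},\quad I_k=[t_k,t_{k-1}],\quad J_k=[\alpha t_{k-1},2\alpha t_{k-1}]\subset\operatorname{Int}I_k.$$

We define three continuous functions on $(0,1]$ by describing them on each $I_k$.

- $q(t)$ equals $q_k$ to the left of $J_k$, equals $q_{k-1}$ to the right of $J_k$, and is affine on $J_k$.
- $\ell(t)$ is affine, with $\ell(t_k)=\min(c_k,c_{k+1})$ for $k\ge1$ and $\ell(1)=c_1$.
- $e(t)$ vanishes on $J_k$ and at the endpoints of $I_k$. It is a tent function of height $-\epsilon_k$ to the left of $J_k$, and of height $\epsilon_k$ to the right.

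On $I_k$ we have $0<\ell(t)\le c_k=\langle q(t),v_k\rangle$. By (IV.2), $\ell(t)/H(q(t))\to1$ as $t\to0$. Take $U=G$ and

$$f(t,u)=\frac{\ell(t)}{\max\{\ell(t),\langle q(t),u\rangle\}}\,u+e(t)w,\qquad f(0,u)=u.$$

The scalar factor lies between $\ell(t)/H(q(t))$ and $1$. So $f$ is continuous, independent of $x$, and bounded by $M$.

Let $\bar u=v_k$ on $I_k$, and let $\bar x$ be the corresponding trajectory from $0$. On $I_k$,

$$\bar x'=\frac{\ell}{c_k}v_k+ew,\qquad\langle q(t),\bar x'(t)\rangle=\max_{u\in G}\langle q(t),f(t,u)\rangle.\tag{IV.3}$$

For $t\in I_k$ and $r\in[t_{k+1},t]$, (IV.2) gives $q(r)=q(t)+o(|q(t)|)$ as $k\to\infty$. Hence $\langle q(t),\bar x'(r)\rangle\ge(\rho-o(1))|q(t)|$. Since $t_{k+1}=o(t)$ and $q(t)\in D$, for all small $t>0$ we obtain

$$d_{-C}(\bar x(t))\ge\frac{\langle q(t),\bar x(t)\rangle}{|q(t)|}\ge\frac{\rho t}2.\tag{IV.4}$$

On $I_k$ we have $\langle b_k,\bar x'\rangle=e\langle b_k,w\rangle$, with $\langle b_k,w\rangle\ge1$. So $\langle b_k,\bar x\rangle$ has a constant value $\beta_k$ on $J_k$, and for large $k$

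$$\beta_k\le Mt_k-\tfrac12\epsilon_k(\alpha t_{k-1}-t_k)\le-\tfrac\alpha4\epsilon_kt_{k-1}<-Mt_k.\tag{IV.5}$$

Consequently $\langle b_k,\bar x(t)\rangle>\beta_k$ on $[0,t_{k-1}]\setminus J_k$.

*Step 3: the constraint.* Fix $k_0$ such that (IV.4) holds on $(0,t_{k_0}]$ and (IV.5) holds for $k>k_0$. Put $r_k=3M\alpha t_{k-1}=\frac38\rho t_{k-1}$ and

$$O_k=\{y\mid\langle b_k,y\rangle<\beta_k,\ d_{-C}(y)<r_k\},\qquad K=\mathbb R^n\setminus\bigcup_{k>k_0}O_k.$$

By Step 2, on $[0,t_{k_0}]$ the arc $\bar x$ meets $\overline{O_k}$ only for $t\in J_k$. By (IV.4), each point $\bar x(t)$ with $0<t\le t_{k_0}$ has a neighborhood meeting only finitely many $O_k$.

Thus $\bar x$ is feasible on $[0,t_{k_0}]$, and it lies in $\operatorname{Int}K$ outside $\{0\}\cup\bigcup_kJ_k$. Near $\bar x(t)$, $t\in J_k$, the set $K$ coincides with the half-space $\{\langle b_k,y\rangle\ge\beta_k\}$. In particular $0\in\partial K$.

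Since $O_k-C\subset O_k$, we have $K+C\subset K$, and so $C\subset C_K(0)$. Conversely let $v\in\operatorname{Int}C_K(0)$. Then $-sv\notin K$ for small $s>0$, as otherwise $0$ would be an interior point. Take $s=\epsilon_k^{3/2}t_{k-1}$ with $k$ large. By (IV.5), the sets $O_j$ with $j\le k$ lie at distance at least $\frac\alpha4\epsilon_kt_{k-1}>s|v|$ from the origin. So $-sv\in O_j$ for some $j>k$, and

$$d_{-C}(-v)\le r_{k+1}/s\le\rho\,\epsilon_k^{1/2}\to0.$$

Hence $v\in C$. This proves $C_K(0)=C$, so $(f,K)$ is a realization.

*Step 4: failure of c).* Fix $j\ge k_0$, and take $T=t_j$ and $g(y)=-\langle q_j,y\rangle$. Let $x$ be feasible on $[\sigma,T]$ with $x(\sigma)=0$.

For $t\in J_k\cap[\sigma,T]$ we have $d_{-C}(x(t))\le Mt<r_k$. Feasibility then forces $\langle b_k,x(t)-\bar x(t)\rangle\ge0$. Now $q'$ is a negative multiple of $b_k$ on $J_k$ and vanishes outside these intervals. Together with (IV.3), this shows that

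$$\Delta(t)=\langle q(t),x(t)-\bar x(t)\rangle$$

is nonincreasing. Note that $g(x(T))-g(\bar x(T))=-\Delta(T)$.

If $\sigma=0$, then $|\Delta(t)|\le2Mt|q(t)|\to0$ as $t\to0$, because $|q_k|/|q_{k-1}|\to1$ and $t_k/t_{k-1}\to0$. Hence $\bar x$ is a global minimizer. For $\sigma>0$, (IV.4) gives

$$V(\sigma,0)-V(0,0)\ge\langle q(\sigma),\bar x(\sigma)\rangle\ge\tfrac\rho2\,\sigma|q(\sigma)|.$$

Since $|q(\sigma)|\to\infty$ as $\sigma\to0$, statement c) fails.

*Step 5: failure of d).* Suppose that $(\bar x,\bar u)$ satisfies the normal maximum principle on $[0,T]$. Then $p$ is constant, $P$ is bounded and $P(T)=q_j$. On $I_k$, $k>j$, the function $P$ varies only on $J_k$, and only along $b_k$. So $\langle P,v_k\rangle$ has a constant value $\tilde c_k$ on $I_k$, and $\tilde c_{j+1}=c_{j+1}$.

Near $t_k$ the function $P$ is constant, so $\max_u\langle P,f(t,u)\rangle$ is continuous there. By (I.2) and (IV.3), its right and left limits at $t_k$ are

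$$\ell(t_k)\,\tilde c_k/c_k\qquad\text{and}\qquad\ell(t_k)\,\tilde c_{k+1}/c_{k+1}.$$

Hence $\tilde c_k=c_k$ for all $k>j$. As $c_k\to\infty$, this contradicts the boundedness of $P$. □

## V. UNDECIDABILITY OF THE LINEAR ESTIMATE

Let $F$ be a constant finite set, and let $K$ be a convex polyhedral cone with $F\cap\operatorname{Int}K\ne\emptyset$. We say that $(F,K)$ *has the linear estimate* if, for some $L$, (I.3) holds for all $F$-trajectories on $[0,1]$ issued from $0$.

*Theorem 5.1:* No algorithm decides whether such a pair, given by rational data in $\mathbb R^{12}$, has the linear estimate. The same is true for $K=\mathbb R^n_+$ when $n$ is part of the input. Likewise, no algorithm decides whether such a rational pair in $\mathbb R^{12}$, taken as $(G,C)$, has the equivalent properties of Theorem 4.1.

The first-order theory of the real field is decidable [21], so we obtain the following consequence.

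*Corollary 5.2:* The linear estimate in $\mathbb R^{12}$ is not characterized by any first-order sentence built from polynomial inequalities with rational coefficients and the relations $v\in F$ and $x\in K$.

For constant $F$, conditions (I.4) and (I.5) and strict convexity are all sentences of this kind.

We first exhibit a class in which (IP) is necessary for the given pair $(F,K)$ itself.

*Lemma 5.3:* Let $K$ be the intersection of the half-spaces $K_i=\{\langle a^i,x\rangle\ge0\}$. Suppose that for each $v\in F$ all the numbers $\langle a^i,v\rangle$ are nonzero and at most one of them is negative. Then $(F,K)$ has the linear estimate if and only if (IP) holds at the origin for this decomposition.

*Proof:* Since $\mathcal N(x)\subset\mathcal N(0)$, (IP) at the origin implies (IP) on all of $\partial K$, and Theorem 2.1 applies.

Suppose that (IP) fails. Take the sequences of Lemma 4.2 and fix $N$. We build a zigzag in the spirit of [2]. Starting from $y(0)=w$, for $k=N,N-1,\dots,1$ in turn, move with velocity $v_k$ until $\langle a_k,y\rangle=0$. This happens at times

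$$0=:\tau_{N+1}<\tau_N\le\dots\le\tau_1<\infty.$$

The path stays in $K$, because $v_k$ increases all the other constraint functions.

Put $\varepsilon=1/\tau_1$ and $\hat x(t)=\varepsilon(y(t/\varepsilon)-w)$, so that $d_K(\hat x)\le\varepsilon|w|$. Every feasible $x$ issued from $0$ satisfies

$$\langle a_k,(x-\hat x)(\varepsilon\tau_k)\rangle\ge\varepsilon\langle a_k,w\rangle.$$

Sum over $k$, and use $\langle\tilde q_k,x'-v_k\rangle\le0$ together with (IV.1). This gives

$$\varepsilon\langle S_N,w\rangle\le\sum_{k=1}^N\int_{\varepsilon\tau_{k+1}}^{\varepsilon\tau_k}\langle S_k,x'-v_k\rangle\,dt\le2\|x'-\hat x'\|_{L^1}.$$

Since $\langle S_N,w\rangle\to\infty$, no constant $L$ works. □

The source of undecidability is the following theorem of Kari [16], [17], which rests on Hooper's theorem on Turing machines [14].

**(M)** Let $R_1,\dots,R_p\subset\mathbb R^2$ be disjoint closed unit squares with integer vertices, and let $\varphi_1,\dots,\varphi_p$ be rational affine maps of the plane. It is undecidable whether there is an *infinite orbit*, that is, a sequence $u_i\in R_{k_i}$, $i\ge0$, with $u_{i+1}=\varphi_{k_i}(u_i)$.

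Simulation of computations by flows with piecewise constant derivatives goes back to [1]; see also [13] for reflected dynamics. Here we must control all solutions of a convexified inclusion, and then realize that inclusion in the form (II.3).

*Proof of Theorem 5.1:* Fix an instance of (M).

*Step 1: an auxiliary inclusion.* For $u\in\mathbb R^2$ write $\hat u=(1,u)$. Let $Q$ be a rational square containing all the sets $R_k$ and $\varphi_k(R_k)$, and let $\hat Q=\{c\hat u\mid c\ge0,\ u\in Q\}$.

The state is $z=(X,Y,Z,\zeta)\in(\mathbb R^3)^3\times\mathbb R=\mathbb R^{10}$. We call $X,Y,Z$ the *blocks*, and their first coordinates $X_0,Y_0,Z_0$ their *masses*. Let $\langle\omega,z\rangle=X_0+Y_0+Z_0$ be the total mass.

We define finitely many *rules* $(\Gamma_l,d_l)$, each consisting of a rational polyhedral cone and a rational vector. Every $\Gamma_l$ is given by $X,Y,Z\in\hat Q$ and the equations in the table. There $k\in\{1,\dots,p\}$, $r$ runs over the vertices of $R_k$, and $v$ runs over the vertices of $Q$.

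| Type | Equations of $\Gamma_l$ | $d_l$ |
|---|---|---|
| 1, label $k$ | $Z=0,\ \zeta=kY_0$ | $(-\hat r,\ 2\hat r,\ 0,\ 2k)$ |
| 2, label $k$ | $X=0,\ \zeta=kY_0$ | $(0,\ -\hat r,\ 2\widehat{\varphi_k(r)},\ -k)$ |
| 3 | $Y=0,\ \zeta=0$ | $(2\hat v,\ 0,\ -\hat v,\ 0)$ |

Each rule drains mass from one block at rate $1$ and adds mass to the cyclically next block at rate $2$. So $\langle\omega,d_l\rangle=1$. Consider

$$z'\in\operatorname{co}\{d_l\mid z\in\Gamma_l\}.\tag{V.1}$$

*An infinite orbit yields a solution of (V.1) on $[1,\infty)$.* If $u\in R_k$ and $c>0$, then (V.1) allows the three straight moves

$$(c\hat u,0,0,0)\to(0,2c\hat u,0,2kc)\to(0,0,4c\widehat{\varphi_k(u)},0)\to(8c\widehat{\varphi_k(u)},0,0,0),$$

of durations $c$, $2c$ and $4c$. We concatenate these moves along the orbit.

*A solution of (V.1) on $[0,\infty)$ with $z(0)=0$ yields an infinite orbit.* The total mass of $z(s)$ is $s$. Also $z(s)\in\bigcup_l\Gamma_l$ for every $s$, since this union is closed. So for $s>0$ either one or two blocks are nonzero. Let $\Omega$ be the open set of times at which two are nonzero.

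On a component $(s_1,s_2)$ of $\Omega$, the pair of nonzero blocks is constant. So is the integer $\zeta/Y_0$ if $Y\ne0$. Hence only rules of one type and one label apply there. The drained mass decreases at rate $1$, which forces $s_2<\infty$ and $s_1>0$. Only the drained block is nonzero at $s_1$, and only the filled block is nonzero at $s_2$. Therefore $s_2=2s_1$, and the components are locally finite in $(0,\infty)$.

The complement of $\Omega$ contains no interval. On such an interval one fixed block would be the only nonzero one. Each applicable rule would then either drain the preceding block and leave the next one unchanged, or fill the next block and leave the preceding one unchanged. Both of these blocks remain zero, so all weights in (V.1) would vanish, which is impossible.

Thus consecutive components are adjacent, and their types follow the cycle $1,2,3$. On a component $(s,2s)$ of type 1 and label $k$, integrating $X'$ gives $X(s)=s\hat u$ with $u\in R_k$. Then $Y(2s)=2s\hat u$. By continuity of $\zeta/Y_0$, the next component has the same label. Since $\varphi_k$ is affine,

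$$Z(4s)=4s\widehat{\varphi_k(u)},\qquad X(8s)=8s\widehat{\varphi_k(u)}.$$

Repeating this argument produces an infinite orbit.

*Step 2: realization of (V.1) as (II.3).* List all the linear inequalities that occur, so that

$$\Gamma_l=\{z\mid\langle b_i,z\rangle\ge0\ \ \forall\,i\in E_l\},\qquad E_l\subset\{1,\dots,N\}.$$

For $E\subset\{1,\dots,N\}$ let $b_E=\sum_{i\in E}b_i$. A set $E$ maximizes $\langle b_E,z\rangle$ exactly when it contains every $i$ with $\langle b_i,z\rangle>0$ and no $i$ with $\langle b_i,z\rangle<0$. Hence

$$z\in\Gamma_l\iff\text{some maximizing set }E\text{ contains }E_l.\tag{V.2}$$

Let $j$ run over the pairs $(l,E)$ with $E\supset E_l$. Choose pairwise non-collinear rational unit vectors $e_j\in\mathbb R^2$. For $\theta\in\{0,1\}$ and a large integer $\Lambda$, put $c_j=\Lambda+\langle b_E,d_l\rangle+\theta>0$, and define in $\mathbb R^{12}$

$$a_j^\pm=(d_l,\pm e_j),\qquad v_j^\pm=(b_E+\Lambda\omega,\mp c_je_j),\qquad u_E=(b_E+\Lambda\omega,0).$$

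Let $K$ be the intersection of the half-spaces $\{\langle a_j^\pm,x\rangle\ge0\}$. Let $F$ consist of all the $v_j^\pm$ and all the $u_E$, $E\subset\{1,\dots,N\}$.

We have $\langle a_j^+,v_j^+\rangle=\langle a_j^-,v_j^-\rangle=-\theta$. Every other product of one of these normals with one of these velocities has the form $\chi\Lambda+O(1)$. Here $\chi$ equals $1$, $2$, or $1\pm\langle e_j,e_{j'}\rangle$ with $j\ne j'$, so $\chi>0$. We can therefore compute a $\Lambda$ that makes all these other products positive. Then $u_E\in\operatorname{Int}K$. At the origin, $A(q)$ is generated by those $a_j^\pm$ for which $v_j^\pm$ is a maximizer for $q$ on $F$.

Write $q=(z,y)\in\mathbb R^{10}\times\mathbb R^2$. If $v_j^\pm$ is a maximizer, comparison with $v_j^\mp$ gives $\langle y,\pm e_j\rangle\le0$. Hence $\langle y,y'\rangle\le0$ along every solution of (II.3), so $y\equiv0$.

When $y=0$, each of $v_j^+$ and $v_j^-$ is a maximizer exactly when $E$ maximizes $\langle b_E,z\rangle$. By (V.2), an arc $(z,0)$ with $\langle\omega,z'\rangle=1$ satisfies $q'\in A(q)$ if and only if $z$ solves (V.1). Apply Lemma 4.2 with $w$ a multiple of $(\omega,0)$, and use Step 1. We obtain

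$$\text{(IP) fails at the origin}\iff\text{there is an infinite orbit}.\tag{V.3}$$

*Step 3: conclusion.* For $\theta=1$, Lemma 5.3 applies. So $(F,K)$ has the linear estimate if and only if there is no infinite orbit. The construction is effective, and the first assertion follows from (M).

For the orthant, enumerate the normals as $a^1,\dots,a^m$ and let $\Psi x=(\langle a^i,x\rangle)_{i\le m}$. The pair $(\Psi F,\mathbb R^m_+)$ satisfies the assumptions of Lemma 5.3. The adjoint $\Psi^*$ maps nonzero solutions of its inclusion (II.3) to nonzero solutions for $(F,K)$. Conversely, every solution for $(F,K)$ is obtained in this way, by a measurable choice of the coefficients of $q'$. So (V.3) holds for the new pair as well.

Finally let $\theta=0$, so that $F\subset K$. A nonnegative combination of the $a^i$ then has a nonpositive product with $v\in F$ only if each of its terms does. Thus $A$ is the same for the half-space decomposition and for the trivial decomposition $m=1$. Now (V.3) and Theorem 4.1 give the last assertion. □

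## VI. CONCLUSIONS

Under the standing assumptions, condition (IP) gives a linear $W^{1,1}$ NFT theorem for nonsmooth constraints and nonconvex dynamics that are measurable in time. For continuous control systems it also gives a Lipschitz value function, normality for $W^{1,1}$ local minimizers and the optimal synthesis.

Among pairs of a compact velocity set and a tangent cone that satisfy the classical condition, (IP) singles out exactly those that locally guarantee the linear estimate, the Lipschitz property or normality. This necessity concerns all realizations of the pair. An individual problem may have these properties without satisfying (IP).

For the polyhedral problems of Lemma 5.3, (IP) is necessary for the linear estimate of the individual problem. That class is already rich enough to make the linear estimate undecidable.

## REFERENCES

[1] E. Asarin, O. Maler and A. Pnueli, "Reachability analysis of dynamical systems having piecewise-constant derivatives", *Theoret. Comput. Sci.*, 138, 1995, pp. 35-65.

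[2] P. Bettiol, A. Bressan and R. B. Vinter, "On trajectories satisfying a state constraint: $W^{1,1}$ estimates and counterexamples", *SIAM J. Control Optim.*, 48, 2010, pp. 4664-4679.

[3] P. Bettiol, A. Bressan and R. B. Vinter, "Estimates for trajectories confined to a cone in $\mathbb R^n$", *SIAM J. Control Optim.*, 49, 2011, pp. 21-41.

[4] P. Bettiol and G. Facchi, "Linear estimates for trajectories of state-constrained differential inclusions and normality conditions in optimal control", *J. Math. Anal. Appl.*, 414, 2014, pp. 914-933.

[5] P. Bettiol, H. Frankowska and R. B. Vinter, "$L^\infty$ estimates on trajectories confined to a closed subset", *J. Differential Equations*, 252, 2012, pp. 1912-1933.

[6] A. Bressan and G. Facchi, "Trajectories of differential inclusions with state constraints", *J. Differential Equations*, 250, 2011, pp. 2267-2281.

[7] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley-Interscience, New York, 1983.

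[8] H. Frankowska, E. M. Marchini and M. Mazzola, "Distance estimates for state constrained trajectories of infinite dimensional differential inclusions", *ESAIM Control Optim. Calc. Var.*, 24, 2018, pp. 1207-1229.

[9] H. Frankowska and M. Mazzola, "Optimal synthesis and normality of the maximum principle for optimal control problems with pure state constraints", *Proc. 9th IEEE Int. Conf. on Control and Automation*, Santiago, 2011, pp. 945-950.

[10] H. Frankowska and M. Mazzola, "On relations of the adjoint state to the value function for optimal control problems with state constraints", *NoDEA*, 20, 2013, pp. 361-383.

[11] H. Frankowska and M. Mazzola, "Discontinuous solutions of Hamilton-Jacobi-Bellman equation under state constraints", *Calc. Var. Partial Differential Equations*, 46, 2013, pp. 725-747.

[12] H. Frankowska and F. Rampazzo, "Filippov's and Filippov-Ważewski's theorems on closed domains", *J. Differential Equations*, 161, 2000, pp. 449-478.

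[13] D. Gamarnik and D. Katz, "The stability of the deterministic Skorokhod problem is undecidable", *Queueing Systems*, 79, 2015, pp. 221-249.

[14] P. K. Hooper, "The undecidability of the Turing machine immortality problem", *J. Symbolic Logic*, 31, 1966, pp. 219-234.

[15] A. D. Ioffe, "Regular points of Lipschitz functions", *Trans. Amer. Math. Soc.*, 251, 1979, pp. 61-69.

[16] J. Kari, "The tiling problem revisited", in *Machines, Computations, and Universality*, Lecture Notes in Comput. Sci. 4664, Springer, 2007, pp. 72-79.

[17] J. Kari, "Piecewise affine functions, Sturmian sequences and Wang tiles", *Fund. Inform.*, 145, 2016, pp. 257-277.

[18] F. Rampazzo and R. B. Vinter, "A theorem on existence of neighbouring trajectories satisfying a state constraint, with applications to optimal control", *IMA J. Math. Control Inform.*, 16, 1999, pp. 335-351.

[19] R. T. Rockafellar, "Clarke's tangent cones and the boundaries of closed sets in $\mathbb R^n$", *Nonlinear Anal.*, 3, 1979, pp. 145-154.

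[20] H. M. Soner, "Optimal control with state-space constraint I", *SIAM J. Control Optim.*, 24, 1986, pp. 552-561.

[21] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*, University of California Press, Berkeley, 1951.

[22] R. B. Vinter, *Optimal Control*, Birkhäuser, Boston, 2000.
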